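# Computing Monotone Rank in Smoothed Polynomial Time, With and Without Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotone rank of a matrix is the least rank compatible with the order of the entries in each column. It measures the dimension of neural activity recorded through unknown nonlinearities. Computing it is $\exists\mathbb R$-hard, and the bounds from Radon's theorem detect dimension $d$ only in matrices of size exponential in $d$. We show that linear programming computes it exactly, with high probability, from matrices of size polynomial in $d$. We assume that the latent points are independent with an unknown but smooth average distribution, and that the neurons' weight vectors span quantitatively. A small Gaussian perturbation of any bounded configuration has these properties. The dimension can still be found exactly in polynomial time under arbitrary independent bounded noise, even with one bit per entry, provided the mean responses are monotone, Lipschitz and quantitatively free of flat pieces. Under further assumptions on the latent distribution and the weights, we also recover the singular values of the standardized undistorted matrix.

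## 1 Introduction

How many dimensions does the activity of a neural population occupy? Suppose that the population has a latent state $v_i\in\mathbb R^d$ at time $i$, and that neuron $j$ receives the input $B_{ij}=v_i\cdot w_j$. The singular values of $B$ would reveal $d$. However, spike generation and calcium indicators are nonlinear, so even a noiseless experiment records the $m\times n$ matrix
$$A_{ij}=f_j(v_i\cdot w_j),$$
where the $f_j$ are unknown strictly increasing functions. This matrix typically has full rank.

The *monotone rank* $\operatorname{mrank}(A)$ is the least rank of a matrix whose columns are ordered like those of $A$. The *underlying rank* $\operatorname{urank}(A)$ is the least rank of a matrix all of whose entries are ordered like those of $A$. Thus $\operatorname{mrank}(A)\le\operatorname{urank}(A)$.

Lienkaemper's dissertation [L22, Chapters 6 and 7] studies these ranks as a way to recover $d$, and meets four obstacles. Deciding whether either rank is two is $\exists\mathbb R$-complete. Estimates from minimal nodes require knowing the distribution of the points. The Radon rank needs no such knowledge, but never exceeds $O(\log n)$. Finally, a few noisy rows can change the Radon rank.

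In this paper, we overcome all four obstacles when the latent points carry a small amount of randomness. Throughout, $K\ge\max(2,d)$ is an integer.

**Definition 1.1.** Independent random points $v_1,\dots,v_m\in\mathbb R^d$ are *$K$-smooth* if the average $\mu$ of their distributions satisfies
$$\mathbb E_\mu|v|^2\le K^2,\qquad |\mu(E+z)-\mu(E)|\le K|z|$$
for all Borel sets $E$ and all $z\in\mathbb R^d$. Nonzero vectors $w_1,\dots,w_n$ are *$K$-spanning* if every unit vector $z$ has $|z\cdot w_j|\ge |w_j|/K$ for some $j$.

The points need not be identically distributed. For instance, they may follow an arbitrary bounded trajectory with a little independent Gaussian jitter. The vectors $w_j$ are not random.

**Theorem 1.** *There are an absolute constant $C$ and a deterministic polynomial-time algorithm with the following properties. Given only the column orders of any matrix, the algorithm returns a lower bound on its monotone rank, together with a certificate. Suppose $A_{ij}=f_j(v_i\cdot w_j)$, where the $v_i$ are $K$-smooth, the $w_j$ are $K$-spanning, the $f_j$ are strictly increasing, and $m\ge K^C\log(2n)$. Then with probability at least $1-e^{-K}$ the returned bound is $d$. In that case $\operatorname{mrank}(A)=d$, and also $\operatorname{urank}(A)=d$ if the $f_j$ are all equal.*

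In particular, both ranks can be computed in polynomial time for Gaussian perturbations of arbitrary bounded configurations with polynomially many points (Corollary 4.5).

Real recordings are noisy, and noise destroys the order of the entries. Our main result is that $d$ can nevertheless be recovered exactly. Only the *mean* response of each neuron needs to be monotone.

**Definition 1.2.** Let $w_j$ be a unit vector and $0<a\le1$. A response function $g_j:\mathbb R\to[0,1]$ is *$(K,a)$-regular* if it is nondecreasing and $K$-Lipschitz, and for every interval $I$,
$$\mu\{v: g_j(v\cdot w_j)\in I\}\le K|I|^a.$$

**Theorem 2.** *For each $a\in(0,1]$ there are a constant $C$ and a randomized polynomial-time algorithm with the following property. Suppose that $m,n\ge K^C$ and:*

1. *the $v_i$ are $K$-smooth, and the $w_j$ are unit vectors with $\frac1n\sum_j(z\cdot w_j)^2\ge K^{-2}$ for every unit $z$;*
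2. *given the $v_i$, the variables $Y_{ij}\in[0,1]$ are independent with means $g_j(v_i\cdot w_j)$, where the $g_j$ are $(K,a)$-regular;*
3. *$A\in[0,1]^{m\times n}$ is any matrix, possibly chosen adversarially, with $\frac1{mn}\sum_{i,j}|A_{ij}-Y_{ij}|\le K^{-C}$.*

*Then, given only $A$ and $K$, the algorithm returns $d$ with probability at least $1-1/K$.*

The algorithm knows neither the latent distribution, nor the responses, nor the noise distributions. Each entry may be a single bit recording whether a neuron fired. Condition 3 allows a fraction $K^{-C}$ of the entries, including whole rows or columns, to be corrupted.

With one more assumption we can undo the nonlinearities. Call $\mu$ *gap-free* if one of the following holds:

- $\mu$ is log-concave.
- $\mu$ is the convolution of a distribution on the ball of radius $K$ with $N(0,\sigma^2I)$, where $\sigma\ge1/K$. Further, for all $j$ and all $\xi\in(0,\frac12)$, the density of $v\cdot w_j$ is at least $\xi/K$ between its $\xi$ and $1-\xi$ quantiles.

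Let $\bar B$ be $B$ with each column standardized to mean zero and variance one.

**Theorem 3.** *In the setting of Theorem 2, suppose that $\mu$ is gap-free and let $0<\varepsilon<1$. Assume the size and corruption bounds hold with $(K/\varepsilon)^C$ in place of $K^C$, for a suitable $C=C(a)$. With probability at least $1-2/K$, a polynomial-time algorithm given $A,K,\varepsilon$ finds a set $S$ of $d$ columns and a matrix $X$ such that*
$$\frac1m\sum_i(X_{ij}-\bar B_{ij})^2\le\varepsilon^2$$
*for every column $j$, apart from at most $\varepsilon n$ columns and those for which $w_j$ is within $\varepsilon$ of a line $\mathbb Rw_k$ with $k\in S$.*

When few weight vectors lie near any one line, this recovers the singular values of $\bar B$. The exponents $C$ in all three theorems are large, and we have not optimized them.

This paper is organized as follows. Section 2 discusses earlier work and our hypotheses. In Section 3, we find a basis among the columns by additive regression. In Section 4, we certify that this basis is independent in every representation, proving Theorem 1. In Section 5, we remove noise and prove Theorem 2. We prove Theorem 3 in Section 6 and close with open questions in Section 7.

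## 2 Mathematical context

### 2.1 Earlier approaches

Fitting a low-rank matrix to column orders goes back to Kruskal and Shepard [KS74]. In neuroscience, Giusti, Pastalkova, Curto and Itskov [GPCI15] detected geometry from the order of matrix entries using topology. Monotone rank was introduced by Egger and coauthors, who also estimate it topologically (see [L22, Chapter 7]).

Lienkaemper [L23] adds to the Radon rank an oriented matroid relaxation, and a VC rank built from the sign vectors of Dunn and Anderson [DA18]. The VC rank again needs matrices of size exponential in $d$. Sign rank gives larger bounds for special matrices [L22, L23], but is not known to identify $d$.

Statistical methods generally assume that part of the model is known. Gaussian copula methods fix the latent distribution [LLW09], and generalized factor models fix the response and the noise family [CL22]. Ganti, Balzano and Willett [GBW15] study matrix completion under one unknown monotone link, with the aim of predicting entries.

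The closest result to Theorem 3 is due to Lyu and Fu [LF22]. They show that linear relations among the columns identify smooth nonlinearities up to affine maps, and they bound the finite-sample error of a global optimizer of a nonconvex criterion. Their dimension is given and their data are noiseless. We know of no earlier polynomial-time guarantee for finding $d$ from polynomially many observations when both the latent distribution and the responses are unknown.

Several of our tools have established sources:

- Regression on transformed variables is due to Breiman and Friedman [BF85] and Donnell, Buja and Stuetzle [DBS94].
- The volume argument in Section 3.3 is in the spirit of rank-revealing factorizations [GE96].
- Our certificates are relatives of Scott's cancellation conditions [Sco64]. The proof that they exist resembles arguments for random Radon and Tverberg partitions [Cov65, Sob18].
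- Section 5 adapts to matrices the use of calibration for learning unknown links, from the Isotron [KS09] and calibrated multiaccuracy [GHKRW23, GGKS23]. It uses an energy argument like that of Frieze and Kannan [FK99].

### 2.2 Examples of the hypotheses

**Example 2.1.** Let $v_i=u_i+\sigma G_i$, where $|u_i|\le1$, $\sigma\le1$, and the $G_i$ are independent standard Gaussians. These points are $K$-smooth for $K\ge\max(2,d,1/\sigma)$. The models in [L22], namely the Gaussian, the ball, and the centered and positive cubes, are $O(d)$-smooth and log-concave.

Some such assumption is necessary. The points $(t,t^2,\dots,t^d)$ with $0<t<1$ span $\mathbb R^d$, but with positive weights $w_j$ they give a matrix of monotone rank one.

Applying Definition 1.1 to half-spaces shows that, for $v\sim\mu$ and any unit vector $w$,
$$y=v\cdot w\ \text{ has density at most }K,\quad\text{and}\quad \mathbb Ey^2\le K^2. \tag{2.1}$$

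**Example 2.2.** Suppose neuron $j$ emits a Poisson number of spikes. Let its rate be at most one, with slope between $1/K$ and $K$ on an interval containing all possible inputs. We observe any nondecreasing function of the count with values in $[0,1]$ that separates zero spikes from one spike by $1/K$. The mean response then has slope between $1/(eK^2)$ and $K$, so it is $(3K^3,1)$-regular by (2.1).

Saturation is also allowed. If $\mathbb Ee^{|y|}\le K$, the logistic function is $(5K,\frac12)$-regular, as one sees by treating $|y|>\frac12\log(1/|I|)$ separately. A mean response that is constant on a set of positive probability is not regular.

### 2.3 Notation

Decreasing $a$ if necessary, we assume that $1/a$ is an integer. Constants $C$ depend only on $a$, and $x\lesssim y$ means $x\le K^Cy$. From now on the $w_j$ are unit vectors. In Theorem 1 this can be arranged by rescaling the $f_j$.

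We write $X_j$ for column $j$ of a matrix $X$, and put $M_{ij}=g_j(B_{ij})$. For columns and matrices, $\langle\cdot,\cdot\rangle$ is the *average* of the entrywise products, $\|\cdot\|$ is the associated norm, and $\|\cdot\|_1$ is the average absolute value.

For a set $S$ of columns, define
$$s_{\min}(S)=\min_{|c|=1}\Big|\sum_{k\in S}c_kw_k\Big|,\qquad \delta(j|S)=\operatorname{dist}\big(w_j,\operatorname{span}\{w_k:k\in S\}\big),$$
with $s_{\min}(\varnothing)=1$.

## 3 Additive regression: a tool for finding a basis

In this section the points are $K$-smooth and the responses are $(K,a)$-regular. We are given a matrix $P\in[0,1]^{m\times n}$ whose columns are close to those of $M$.

The idea is as follows. If $w_j$ lies in the span of $S$, then an increasing function of column $j$ is a sum of functions of the columns in $S$. Otherwise, some translation of the latent point changes column $j$ and fixes the columns in $S$. By smoothness, the translated point is almost as likely as the original, so no such identity can hold. This argument never needs two sample points to be close together, which is why it avoids an exponential dependence on $d$.

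### 3.1 Inverting a response

For $L\ge1$, let $\tilde g_j$ agree with $g_j$ on $[-L,L]$ and continue with slope $K$ outside this interval. Define $h_j(x)=\min\{y:\tilde g_j(y)\ge x\}$. Then
$$\tilde g_j(h_j(x))=x,\qquad h_j(x)-x/K\text{ is nondecreasing},\qquad |h_j|\le L+1\text{ on }[0,2]. \tag{3.1}$$

**Lemma 3.1.** *For $0<\kappa\le1$ and $x\in[0,1]$, let $\chi_j(x)=\kappa^{-1}\int_0^\kappa h_j(x+t)\,dt$. This function is bounded by $L+1$ and is $2(L+1)/\kappa$-Lipschitz, and $\chi_j(x)-x/K$ is nondecreasing. For $y=v\cdot w_j$ with $v\sim\mu$,*
$$\mathbb E|\chi_j(g_j(y))-y|\le 2(L+1)K\kappa^a+3\,\mathbb E\big[|y|\mathbf 1_{|y|>L}\big].$$
*The last term is at most $3K^2/L$.*

*Proof.* The first claims follow from (3.1). If $|y|>L$, the error is at most $|y|+L+1\le3|y|$.

If $|y|\le L$ and $x=g_j(y)$, then both $y$ and $\chi_j(x)$ lie between $h_j(x)$ and $h_j(x+\kappa)$. A number $t$ lies in $[h_j(x),h_j(x+\kappa))$ exactly when $x\le\tilde g_j(t)<x+\kappa$. For fixed $t$, this has probability at most $K\kappa^a$ by regularity. Integrating over $|t|\le L+1$ gives the first term. The final claim follows from (2.1). ∎

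### 3.2 The residual measures distance

**Definition 3.2.** Let $\Lambda\ge1$ and $j\notin S$. A family $\varphi=(\varphi_k)_{k\in S\cup\{j\}}$ is *admissible* if each $\varphi_k:[0,1]\to[-\Lambda,\Lambda]$ is $\Lambda$-Lipschitz and $\varphi_j(x)-x/K$ is nondecreasing. The *residual* of $j$ on $S$ is
$$\rho(j|S)=\min_{\varphi\text{ admissible}}\Big\|\varphi_j(P_j)-\sum_{k\in S}\varphi_k(P_k)\Big\|_1. \tag{3.2}$$

This is a linear program in the values of each $\varphi_k$ at $0$, $1$ and the entries of $P_k$, since we can interpolate linearly between them. We compare its objective with $\mathbb E_\mu|F_\varphi|$, where
$$F_\varphi(v)=\varphi_j(g_j(v\cdot w_j))-\sum_{k\in S}\varphi_k(g_k(v\cdot w_k)).$$
Set
$$b(\delta)=\frac1{8K}\Big(\frac{\delta}{200K^3}\Big)^{1/a}.$$

**Lemma 3.3.** *Let $\delta=\delta(j|S)$ and $0<\eta,s\le1$.*

*(a) Every admissible $\varphi$ has $\mathbb E_\mu|F_\varphi|\ge b(\delta)$.*

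*(b) If $s_{\min}(S)\ge s$ and $\Lambda\ge(K/s\eta)^C$, then some admissible $\varphi$ has $\mathbb E_\mu|F_\varphi|\le K\delta+\eta$.*

*Proof.* Write $w_j=\sum_{k\in S}c_kw_k+\delta z$. If $\delta>0$, then $z$ is a unit vector orthogonal to every $w_k$ with $k\in S$.

(a) We may assume $\delta>0$. Put $\tau=1/(4K)$, $r=8Kb(\delta)$ and $y=v\cdot w_j$. Call $y$ *slow* if $g_j(y+\tau\delta)-g_j(y)\le r$.

Cover $[-4K,4K]$ by at most $33K^2/\delta$ intervals of length $\tau\delta$. If $y<y'$ are slow and lie in the same interval, then $0\le g_j(y')-g_j(y)\le r$. By regularity and Chebyshev's inequality, $y$ is therefore slow with probability at most
$$\frac1{16}+\frac{33K^2}{\delta}Kr^a\le\frac14.$$

If $y$ is not slow, then $F_\varphi(v+\tau z)-F_\varphi(v)>r/K$, because the terms indexed by $S$ do not change. So $v$ or $v+\tau z$ belongs to $E=\{|F_\varphi|>r/2K\}$. Smoothness gives
$$\tfrac34\le\mu(E)+\mu(E-\tau z)\le2\mu(E)+\tfrac14.$$
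Hence $\mu(E)\ge\frac14$ and $\mathbb E_\mu|F_\varphi|\ge r/8K=b(\delta)$.

(b) We have $\sum_k|c_k|\le\sqrt d/s$. In Lemma 3.1, choose $L$ and then $\kappa$ so that each of the two error terms is at most $\eta s/4K$. This requires only $L,\kappa^{-1}\le(K/s\eta)^C$. Take $\varphi_j=\chi_j$ and $\varphi_k=c_k\chi_k$. Then
$$\mathbb E_\mu|F_\varphi|\le K\delta+\Big(1+\frac{\sqrt d}s\Big)\frac{\eta s}{2K}\le K\delta+\eta.\qquad∎$$

Notice that the bound in (a) depends on neither $\Lambda$ nor $s$. This will keep errors from compounding as $S$ grows.

**Lemma 3.4.** *Let $0<\eta\le1$ and $m\ge(K\Lambda/\eta)^C\log(2n)$. With probability at least $1-e^{-10K/\eta}$, the following holds for all $|S|\le d$, all $j\notin S$, all admissible $\varphi$ and all $P$. If $\|P_k-M_k\|_1\le\eta/(2K\Lambda)$ for every $k\in S\cup\{j\}$, then the objective in (3.2) is within $2\eta$ of $\mathbb E_\mu|F_\varphi|$.*

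*Proof.* Replacing $P$ by $M$ changes the objective by at most $\eta$, and turns it into $\frac1m\sum_i|F_\varphi(v_i)|$. This is an average of independent variables in $[0,2K\Lambda]$, and its expectation is $\mathbb E_\mu|F_\varphi|$.

The $\Lambda$-Lipschitz functions $[0,1]\to[-\Lambda,\Lambda]$ have a uniform $t$-net of size $e^{C\Lambda/t}$ for $t\le1$. Taking $t=\eta/8K$, we approximate every $F_\varphi$ uniformly within $\eta/4$ by one of at most $(n+1)^{d+1}e^{CK^2\Lambda/\eta}$ functions. Hoeffding's inequality with deviation $\eta/2$ and a union bound finish the proof. ∎

### 3.3 Stepwise selection

Adding columns greedily could make $s_{\min}(S)$ exponentially small, so we also allow deletions. Define
$$\alpha=\frac{b(1/K)}2,\quad \delta_0=\frac\alpha{4K},\quad \beta=\frac{b(\delta_0)}2,\quad \eta=\frac\beta6,\quad s=\frac{\delta_0\beta}{4K^2}.$$
All of these are $\gtrsim1$, and $\beta\le\alpha$. Choose $\Lambda\lesssim1$ as in Lemma 3.3(b).

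**Algorithm 1.**

**Input:** $P$ and $K$. **Output:** a set $S$ of columns, initially empty.

**Step one:** While some $k\in S$ has $\rho(k|S\setminus k)\le\beta$, delete one such $k$.

**Step two:** If some $j\notin S$ has $\rho(j|S)>\alpha$, add one such $j$ and return to Step one. Otherwise, stop.

We also stop if the number of additions and deletions exceeds $2K\log_2(1/\delta_0)$.

**Proposition 3.5.** *There is a constant $C_0$ with the following property. Suppose the $w_j$ are $K$-spanning and $m\ge K^{C_0}\log(2n)$. With probability at least $1-e^{-10K}$, for every $P$ with $\max_k\|P_k-M_k\|_1\le K^{-C_0}$, Algorithm 1 returns a set with $|S|=d$ and $s_{\min}(S)\ge K^{-C_0}$.*

*Proof.* Work on the event of Lemma 3.4. Whenever $s_{\min}(S)\ge s$, we have $|S|\le d$, and Lemma 3.3 gives $b(\delta)-2\eta\le\rho\le K\delta+3\eta$ for $\rho=\rho(j|S)$ and $\delta=\delta(j|S)$. Consequently,
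$$\begin{aligned}
\rho>\alpha&\ \Rightarrow\ \delta>2\delta_0, &\qquad \rho\le\alpha&\ \Rightarrow\ \delta<1/K,\\
\rho>\beta&\ \Rightarrow\ \delta>\beta/2K, & \rho\le\beta&\ \Rightarrow\ \delta<\delta_0.
\end{aligned} \tag{3.3}$$

We first show by induction that $s_{\min}(S)\ge s$ throughout. Deletions preserve this bound. Just before an addition, (3.3) shows that each vector in $S$ is at distance more than $\beta/2K$ from the span of the others. Hence $s_{\min}(S)\ge s_1:=\beta/2K^2$.

If $j$ is then added and $u=c_jw_j+\sum_{k\in S}c_kw_k$, we have
$$|c_j|\le\frac{|u|}{2\delta_0},\qquad |(c_k)_{k\in S}|\le\frac{|u|+|c_j|}{s_1}.$$
Thus $|c|\le2|u|/(\delta_0s_1)=|u|/s$, as required.

Next, let $\operatorname{vol}(S)\le1$ be the volume of the parallelepiped spanned by the vectors in $S$. By (3.3), each addition or deletion multiplies
$$\operatorname{vol}(S)\big/(\sqrt2\,\delta_0)^{|S|}$$
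by at least $\sqrt2$. This quantity starts at $1$ and never exceeds $\delta_0^{-d}$. So the algorithm stops in Step two, within the allowed number of changes.

At that point every $w_j$ is at distance less than $1/K$ from the span of $S$. Since the $w_j$ are $K$-spanning, no unit vector is orthogonal to this span. Therefore $S$ is a basis. ∎

## 4 Sweep certificates: a lower bound for monotone rank

Algorithm 1 finds $d$, but it tests only Lipschitz transformations. A more extreme transformation might still produce a matrix of lower rank. In this section we rule that out, using weighted sets of rows in place of the shattered sets that define the Radon rank.

### 4.1 Certificates

**Definition 4.1.** For $u\in\mathbb R^m$, its *sweep sum* in column $j$ at threshold $t$ is $u^j(t)=\sum_{i:A_{ij}>t}u(i)$. A *sweep certificate* for a set $S$ of columns is a family of vectors $(u_k)_{k\in S}$, each with coordinate sum zero, such that for every $j\in S$,
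$$u_j^j(t)\ge\sum_{k\in S\setminus j}|u_k^j(t)|\quad\text{for all }t,$$
with strict inequality for some $t$.

Each column has at most $m-1$ relevant thresholds. After scaling, strictness says that the total slack in each column is at least one. Thus a linear program finds a certificate whenever one exists.

**Proposition 4.2.** *If $S$ has a sweep certificate, then $\operatorname{mrank}(A)\ge|S|$.*

*Proof.* Let $X$ have the same column orders as $A$. Since $u_k$ sums to zero,
$$u_k\cdot X_j=\int_{\mathbb R}\ \sum_{i:X_{ij}>t}u_k(i)\,dt.$$
The sets $\{i:X_{ij}>t\}$ are exactly the sets $\{i:A_{ij}>t'\}$, and each occurs on an interval of positive length. So $u_j\cdot X_j>\sum_{k\ne j}|u_k\cdot X_j|$. The matrix $(u_k\cdot X_j)_{k,j\in S}$ is strictly diagonally dominant and hence invertible. ∎

**Example 4.3.** For
$$A^{T}=\begin{pmatrix}6&1&2&3&4&5\\2&3&6&1&4&5\\2&3&4&5&6&1\end{pmatrix},$$
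the vectors $u_k=e_{2k-1}-e_{2k}$ form a certificate. In column $j$, the $j$th pair of rows occupies the two extremes, while each other pair is adjacent. The same pattern gives $2d\times d$ matrices of monotone rank $d$, whose Radon rank is only $O(\log d)$.

### 4.2 Random points have certificates

A sample of polynomial size need not contain pairs of rows like those in Example 4.3. We replace the two rows of a pair by two probability distributions on rows. These only have to agree one column at a time, which imposes polynomially many linear conditions.

**Proposition 4.4.** *Let $A_{ij}=f_j(v_i\cdot w_j)$, with $K$-smooth points and strictly increasing $f_j$. Fix $S$ with $|S|=d$ and $s_{\min}(S)\ge s$. If*
$$m\ge CK^2d^8s^{-1}\log(K/s),$$
*then $S$ has a sweep certificate with probability at least $1-e^{-m/8d^2}$.*

*Proof.* We may take $S=[d]$ and $A=B$.

*Discretization.* Let $\theta=s/(16Kd^{7/2})$, and define the cell $c(v)\in\mathbb Z^d$ by $c_j(v)=\lfloor v\cdot w_j/\theta\rfloor$. Let $N=\lceil2K\sqrt d/\theta\rceil$ and $Q=\{-N,\dots,N\}^d$. By (2.1), $\mu\{c(v)\in Q\}\ge\frac34$.

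For $k,r\in[d]$, define two shifts $z^\pm_{k,r}\in\mathbb Z^d$. In both, every coordinate other than the $k$th equals $r$. The $k$th coordinate is $d+1$ in $z^+_{k,r}$ and $0$ in $z^-_{k,r}$. Each of these $2d^2$ shifts $z$ is induced by a translation of $v$ of length at most $2\theta d^{3/2}/s$. Hence, for every $T\subseteq Q$,
$$\mu\{c(v)\in T+z\}\ge\mu\{c(v)\in T\}-\frac1{8d^2}. \tag{4.1}$$

Let $D=d(2N+1)$. Encode $c\in Q$ by the vector $e(c)\in\mathbb R^D$ that concatenates the indicator vectors of $c_1,\dots,c_d$. Let $\mathcal T$ be the family of subsets of $Q$ cut out by open half-spaces of $\mathbb R^D$. Half-spaces have VC dimension $D+1$, so the Sauer–Shelah lemma gives
$$\log|\mathcal T|\le(D+1)\log(|Q|+1)\le CK^2d^6s^{-1}\log(K/s).$$

A set of $\mu$-measure $p$ misses all the $v_i$ with probability at most $e^{-pm}$. So, with the stated probability, the following holds for all $T\in\mathcal T$ and all shifts $z$:
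$$\mu\{c(v)\in T+z\}\ge\frac1{4d^2}\quad\Longrightarrow\quad c(v_i)\in T+z\text{ for some }i. \tag{4.2}$$

*A common point.* We claim that the $2d^2$ polytopes
$$\Pi_z=\operatorname{conv}\{e(c(v_i)-z): c(v_i)-z\in Q\}$$
have a common point. They are nonempty, by (4.1) and (4.2) with $T=Q$.

If they have no common point, separate their product from the diagonal subspace. This gives linear functionals $\ell_z$ with $\sum_z\ell_z=0$ and $\sum_z\min_{\Pi_z}\ell_z>0$. Therefore the sets
$$T_z=\{c\in Q:\ell_z(e(c))<\min_{\Pi_z}\ell_z\}$$
cover $Q$, and one of them has probability at least $3/(8d^2)$. By (4.1) and (4.2), it contains some $c(v_i)-z$. This contradicts the definition of $T_z$.

A common point is a list $(\pi_1,\dots,\pi_d)$ of probability distributions on $\mathbb Z$. Its membership in $\Pi_z$ gives a probability vector $p_z$ on the rows under which $c_j(v_i)-z_j$ has distribution $\pi_j$, for every $j$.

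*The certificate.* Define
$$u_k=\sum_{r=1}^d\big(p_{z^+_{k,r}}-p_{z^-_{k,r}}\big).$$
Fix a column $j$ and a threshold $t$. Put $\nu=\lfloor t/\theta\rfloor$ and $\omega=\sum_{r=1}^d\pi_j(\nu-r)$. Rows with $c_j>\nu$ lie above the threshold, and rows with $c_j<\nu$ lie below it.

For $k\ne j$, the two probability vectors in the $r$th term of $u_k$ give $c_j$ the same distribution. Their sweep sums differ by at most the mass $\pi_j(\nu-r)$ that each puts on $c_j=\nu$. Thus $|u_k^j(t)|\le\omega$.

For $k=j$, each of the $d$ terms has sweep sum at least
$$\pi_j([\nu-d,\infty))-\pi_j([\nu,\infty))=\omega.$$
Hence $u_j^j(t)-\sum_{k\ne j}|u_k^j(t)|\ge d\omega-(d-1)\omega=\omega$. This is always nonnegative, and it is positive for some $t$. ∎

### 4.3 Computing monotone rank

*Proof of Theorem 1.* Let $P_{ij}=\frac1m|\{i':A_{i'j}\le A_{ij}\}|$. For each $K'=2,\dots,m$, run Algorithm 1 on $P$ with parameters $K'$ and $a=1$, and test its output for a sweep certificate. Return the size of the largest certified set, with its certificate, or zero if there is none. This takes polynomial time, and the bound is always valid by Proposition 4.2.

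Now suppose $A$ is as in the theorem, and let $g_j$ be the distribution function of $v\cdot w_j$ under $\mu$. It is $K$-Lipschitz by (2.1), and $g_j(v\cdot w_j)$ is uniform on $[0,1]$. So $g_j$ is $(K,1)$-regular.

The entries of $P_j$ are values of the corresponding empirical distribution function. Apply Hoeffding's inequality at $O(K^{C_0})$ equally spaced quantiles in each column, and use monotonicity between them. This shows that $\max_{i,j}|P_{ij}-M_{ij}|\le K^{-C_0}$ with probability at least $1-e^{-10K}$.

By Proposition 3.5, the run with $K'=K$ returns $d$ columns with $s_{\min}\ge K^{-C_0}$. There are at most $n^d$ such sets. By Proposition 4.4, all of them have certificates with probability at least $1-e^{-10K}$. Finally, $B$ itself shows that $\operatorname{mrank}(A)\le d$. When the $f_j$ are equal, the matrix $(v_i\cdot w_j)$ with the original weights shows that $\operatorname{urank}(A)\le d$. ∎

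We obtain a smoothed analysis in the sense of Spielman and Teng [ST04].

**Corollary 4.5.** *Let $n\ge d$ and $0<\sigma,p\le1$. Choose the $v_i$ and $w_j$ arbitrarily in the unit ball of $\mathbb R^d$, and perturb each by an independent $N(0,\sigma^2I)$ vector. If $m\ge(2d/\sigma p)^C\log(2n)$, then the conclusion of Theorem 1 holds with probability at least $1-p$.*

*Proof.* The distance from one of $w_1,\dots,w_d$ to the span of the other $d-1$ is less than $t$ with probability at most $t/\sigma$. Take $t=p\sigma/4d$, and bound the lengths of these vectors by Markov's inequality. With probability at least $1-p/2$, they are $K$-spanning for $K=\lceil(2d/\sigma p)^{C}\rceil$. Now condition on the $w_j$ and apply Example 2.1 and Theorem 1. ∎

## 5 Calibration: removing the noise

To apply Algorithm 1 to noisy data, we need an estimate of $M$. The difficulty is that $M$ need not have low rank. We look for an estimate $P$ with two properties. First, $A-P$ should have small operator norm, so that it is nearly orthogonal to the unknown low-rank matrix $B$. Second, $P$ should be *calibrated*: in each column, $A-P$ should nearly average to zero on each level set of $P$. Monotonicity then forces $P$ to be close to $M$.

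**Algorithm 2.**

**Input:** $A$ and an integer $q\ge2$. All rounding is to the nearest multiple of $1/q$. **Output:** a matrix $P$.

**Step one:** Round the entries of $A$. Let each column of $P$ be constant, equal to the rounded mean of that column of $A$.

**Step two:** Put $E=A-P$. If every column $x$ of $E$ has $\frac1n\sum_j\langle E_j,x\rangle^2\le1/q$, stop. Otherwise, choose a column $x$ for which this fails.

**Step three:** For each $j$, group the rows by the pair $(P_{ij},x_i)$. On each group, replace $P_j$ by the rounded mean of $A_j$ over that group. Return to Step two.

The next proposition needs no randomness in the latent points.

**Proposition 5.1.** *Let $B$ have rank at most $K$ and $\|B\|\le K^2$. Let the $g_j:\mathbb R\to[0,1]$ be nondecreasing and $K$-Lipschitz, and let $Y$ have independent entries in $[0,1]$ with mean $M$. For each $0<\gamma<1$ there is a choice of $q\le(K/\gamma)^C$ such that the following holds. If $m,n\ge(K/\gamma)^C$, then with probability at least $1-e^{-m-n}$, Algorithm 2 returns $P$ with $\|P-M\|\le\gamma$ for every input $A\in[0,1]^{m\times n}$ satisfying $\|A-Y\|_1\le(\gamma/K)^C$.*

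*Proof.* Let $\zeta$ be the bound on $\|A-Y\|_1$. From now on $A$ denotes the rounded input, so $\|A-Y\|^2\le\zeta+1/q$.

*Termination.* In Step three, the group means fit $A_j$ at least as well as $P_j+\langle E_j,x\rangle x$, which is constant on each group. Since $\|x\|\le1$, they decrease $\|A-P\|^2$ by at least $1/q$. The rounding error is constant on groups, so it is orthogonal to the new residual and adds at most $1/q^2$. Thus there are at most $2q$ rounds.

At termination,
$$\frac{\|E\|_{\rm op}^4}{m^2n^2}\le\frac1{n^2}\sum_{j,k}\langle E_j,E_k\rangle^2\le\frac1q. \tag{5.1}$$
Moreover, the mean of $E_j$ on each level set of $P_j$ is at most $1/q$ in absolute value.

*Counting outputs.* Each round has the form $P_{ij}\leftarrow T_j(P_{ij},x_i)$. There are at most $(2q+1)^m$ possible vectors $x$, and at most $(q+1)^{(q+1)(2q+1)}$ possible tables $T_j$ for each column. So the output belongs to a family $\mathcal P$, independent of the data, with
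$$\log|\mathcal P|\le Cq^4(m+n).$$

*The error.* Let $L\ge1$ and $H_{ij}=h_j(P_{ij})$, with $h_j$ as in (3.1). If $|B_{ij}|\le L$, then $M_{ij}-P_{ij}=\tilde g_j(B_{ij})-\tilde g_j(H_{ij})$. As $\tilde g_j$ is nondecreasing and $K$-Lipschitz,
$$(M_{ij}-P_{ij})^2/K\le(M_{ij}-P_{ij})(B_{ij}-H_{ij}).$$
If $|B_{ij}|>L$, the same inequality holds after adding $4|B_{ij}|\le4B_{ij}^2/L$ to the right side. Averaging gives
$$\frac{\|M-P\|^2}K\le\frac{4K^4}L+\langle E,B\rangle-\langle E,H\rangle+\langle Y-A,B-H\rangle+\langle M-Y,B-H\rangle.$$

We bound the four inner products, noting that $\|B-H\|\lesssim L$.

- The nuclear norm of $B$ is at most $\sqrt{Kmn}\,\|B\|$. So (5.1) gives $\langle E,B\rangle\lesssim q^{-1/4}$.
- Each $H_j$ is constant on the level sets of $P_j$. So $|\langle E,H\rangle|\le(L+1)/q$.
- By Cauchy–Schwarz, $\langle Y-A,B-H\rangle\lesssim L\sqrt{\zeta+1/q}$.
- For a fixed $P\in\mathcal P$, Hoeffding's inequality shows that $\langle M-Y,B-H\rangle>t\|B-H\|$ has probability at most $e^{-2t^2mn}$. Hence, with probability at least $1-e^{-m-n}$, this term is $\lesssim Lq^2\sqrt{1/m+1/n}$ for all $P\in\mathcal P$.

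Altogether,
$$\|M-P\|^2\lesssim L^{-1}+Lq^{-1/4}+L\sqrt\zeta+Lq^2\sqrt{1/m+1/n}.$$
Choose $L$, and then $q$, to be sufficiently large powers of $K/\gamma$. The hypotheses on $\zeta$, $m$ and $n$ then give $\|M-P\|\le\gamma$. ∎

This controls only the average error over the columns, and one badly estimated column could look like an extra dimension. We avoid such columns by sampling.

*Proof of Theorem 2.* Let $N=32K^5$ and $\gamma=(2K)^{-C_0}/(8KN)$. Run Algorithm 2 with accuracy $\gamma$. Sample $N$ columns independently and uniformly, and let $J$ be the resulting set. Run Algorithm 1 on the columns of $P$ in $J$, with parameter $2K$, and return $|S|$.

By (2.1) and Markov's inequality, $\|B\|\le K^2$ except with probability $K^{-2}$. Conditioning on the points and applying Proposition 5.1 gives $\|P-M\|\le\gamma$. The expected sum of $\|P_j-M_j\|$ over the sample is then at most $N\gamma$. So, except with probability $1/8K$,
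$$\|P_j-M_j\|\le8KN\gamma\quad\text{for all }j\in J. \tag{5.2}$$

The sample average of $w_jw_j^T$ differs from the full average by at most $1/N$ in expected squared Frobenius norm. Except with probability $4K^4/N=1/8K$, its least eigenvalue is therefore at least $1/(2K^2)$. In that case the vectors in $J$ are $2K$-spanning.

Since $J$ is independent of the points, Proposition 3.5 applies and gives $|S|=d$ and $s_{\min}(S)\gtrsim1$. The total failure probability is at most
$$K^{-2}+e^{-m-n}+\frac1{4K}+e^{-20K}\le\frac1K.\qquad∎$$

## 6 Recovering the singular values

Once $S$ is a basis, every other column has a very small residual on $S$. We show that the transformation achieving this residual must undo the response of that column, unless its weight vector is nearly parallel to one in $S$. The proof takes a second difference that cancels every other column. This is a quantitative version of the differentiation argument in [LF22].

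In this section $\mu$ is gap-free, with density $p$. Fix a column $j$ and $0<\xi\le\frac14$. Let $y=v\cdot w_j$, and let $I$ be the interval between the $\xi$ and $1-\xi$ quantiles of $y$. By (2.1), $|I|\le2K/\sqrt\xi$.

We use three standard facts about log-concavity [LV07, Section 5]. Minima of log-concave functions are log-concave. So are their marginals. Finally, a log-concave variable with $\mathbb Ey^2\le K^2$ has $\mathbb P(|y|>tK)\le e^{1-t}$. For both kinds of gap-free distribution, we therefore have
$$\mathbb P(|y|>t)\le Ce^{-t/CK}. \tag{6.1}$$

**Lemma 6.1.** *Suppose $|z|,|z'|\le\xi/K^C$, and let*
$$p_*(v)=\min\{p(v),\,p(v+z),\,p(v+z'),\,p(v+z+z')\}.$$
*Then the marginal of $p_*$ in the direction $w_j$ is $\gtrsim\xi^2$ on $I$.*

*Proof.* First suppose $p$ is log-concave, so that this marginal is log-concave too. By smoothness, $\int(p-p_*)\le\xi/4$. Also $\mathbb P(|y|>T)\le\xi/4$ for $T=2K/\sqrt\xi$. Thus the marginal has mass at least $\xi/2$ on each side of $I$ within $[-T,T]$. It is at least $\xi/4T$ at some point on each side, and hence throughout $I$.

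Now suppose $p=\mu_0*\phi$, where $\phi$ is the density of $N(0,\sigma^2I)$. We have $1/K\le\sigma\le K$. Let $T^2=2K^3/\xi$. For $|x|\le T$ and $|u|\le\sigma^2/4T$, we have $\phi(x+u)\ge\phi(x)/2$. So
$$p_*\ge\tfrac12\,\mu_0*(\phi\,\mathbf 1_{|x|\le T}).$$
The omitted part of $\phi$ is at most $|x|^2\phi(x)/T^2$, whose one-dimensional marginals are at most $d\sigma/T^2\le\xi/2K$. The marginal of $p$ is at least $\xi/K$ on $I$, so that of $p_*$ is at least $\xi/4K$ there. ∎

**Lemma 6.2.** *Let $S$ be a basis with $s_{\min}(S)\gtrsim1$. Suppose $w_j$ is at distance at least $\varepsilon$ from each line $\mathbb Rw_k$ with $k\in S$. If $\varphi$ is admissible and $\psi=\varphi_j\circ g_j$, then there is an affine function $\ell$ with*
$$\int_I|\psi-\ell|\lesssim(\varepsilon\xi)^{-C}\,\mathbb E_\mu|F_\varphi|.$$

*Proof.* Write $w_j=\sum_{k\in S}c_kw_k$, labelled so that $|c_1|\ge|c_2|\ge\cdots$. The distance from $w_j$ to $\mathbb Rw_1$ is at most $d|c_2|$, so $|c_1|,|c_2|\ge\varepsilon/d$. Rescaling two vectors of the dual basis, we obtain $z_1,z_2$ with
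$$|z_l|\lesssim1/\varepsilon,\qquad z_l\cdot w_j=1,\qquad z_l\cdot w_k=0\ \text{ for }k\in S\setminus l.$$

Write $\Delta_t\psi(y)=\psi(y+t)-\psi(y)$. Every term of $F_\varphi$ indexed by $S$ is constant along $z_1$ or along $z_2$. Therefore
$$F_\varphi(v+tz_1+t'z_2)-F_\varphi(v+tz_1)-F_\varphi(v+t'z_2)+F_\varphi(v)=\Delta_{t'}\Delta_t\psi(v\cdot w_j).$$
Let $r=\varepsilon\xi/K^C$ and $0\le t,t'\le r$. Integrate the absolute value of this identity against the function $p_*$ for $z=tz_1$ and $z'=t'z_2$. Each of the four terms on the left contributes at most $\mathbb E_\mu|F_\varphi|$. So Lemma 6.1 gives
$$\int_I|\Delta_{t'}\Delta_t\psi|\le e_0:=K^C\xi^{-2}\,\mathbb E_\mu|F_\varphi|.$$

Any displacement within $I$ splits into at most $R=1+|I|/r$ equal steps of length at most $r$. Summing over the steps and averaging over displacements shows that $\Delta_t\psi$ is within $2Re_0$, in $L^1(I)$, of its mean on $I$.

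Now let $\Psi(y)=r^{-1}\int_0^r\psi(y+t)\,dt$. Averaging over $t$ shows that $\Psi-\psi$ is within $2Re_0$ of a constant in $L^1(I)$. Likewise $\Psi'=\Delta_r\psi/r$ is within $2Re_0/r$ of a constant in $L^1(I)$, so $\Psi$ is uniformly within $2Re_0/r$ of an affine function on $I$. Together these give $\int_I|\psi-\ell|\le2R^2e_0$ for some affine $\ell$. ∎

*Proof of Theorem 3.* Set
$$\xi=(\varepsilon/K)^{C_1},\qquad \eta=(\varepsilon\xi/K)^{C_2},\qquad L=C_3K\log(K/\eta).$$
Here $C_2$ and $C_3$ are large, and $C_1$ is chosen last. Take $\Lambda$ from Lemma 3.3(b) for this $\eta$, this $L$ and $s=(2K)^{-C_0}$.

Run the procedure of Theorem 2 with a smaller $\gamma$, so that both $8KN\gamma$ and $\gamma\sqrt{2/\varepsilon}$ are at most $\eta/(2K\Lambda)$. All these parameters are polynomial in $K/\varepsilon$. With probability at least $1-1/K$, we obtain $\|P-M\|\le\gamma$, the bound (5.2), and a basis $S\subseteq J$ with $s_{\min}(S)\ge s$.

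For each $j\notin S$, solve (3.2) with the new $\Lambda$ and the extra constraint $|\varphi_j|\le L+1$. Let $X_j$ be the standardization of $\varphi_j(P_j)$. Put $X_j=0$ if this vector is constant or if $j\in S$.

*Good columns.* Let $I'$ be $I$ with an interval of length $\xi$ removed from each end. Call $j$ *good* if:

1. the event of Lemma 3.4 holds for the columns $J\cup\{j\}$;
2. $B_j$ has variance $\gtrsim1$, mean fourth power $\lesssim1$, and a fraction $\lesssim\xi$ of its entries outside $I'$;
3. $\|P_j-M_j\|\le\gamma\sqrt{2/\varepsilon}$.

For fixed $j$, the first two conditions fail with probability at most $\varepsilon/2K$. For the second, this follows from (2.1), (6.1) and Chebyshev's inequality. So with probability at least $1-1/K$, at most $\varepsilon n/2$ columns fail them. At most $\varepsilon n/2$ columns fail the third.

*Accuracy.* Let $j$ be good, with $w_j$ at distance at least $\varepsilon$ from the lines $\mathbb Rw_k$, $k\in S$. By (6.1), our $L$ is large enough for the construction in Lemma 3.3(b), which therefore meets the extra constraint. Since $\delta(j|S)=0$, two applications of Lemma 3.4 show that the minimizer has $\mathbb E_\mu|F_\varphi|\le5\eta$. Lemma 6.2 then gives $\int_I|\psi-\ell|\le\xi^2$.

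The interval between the quartiles of $y$ has length at least $1/2K$, and it lies in both $[-2K,2K]$ and $I'$. Since $|\psi|\le L+1$, the coefficients of $\ell$ are $\lesssim L$. As $\psi$ is nondecreasing, each value $\psi(y)$ lies between its averages on $[y-\xi,y]$ and $[y,y+\xi]$. It follows that
$$|\psi-\ell|\lesssim L\xi\quad\text{on }I'.$$
By regularity, $g_j$ increases by $\gtrsim1$ between the quartiles. By admissibility, so does $\psi$. Hence, for large $C_1$, the slope of $\ell$ is positive and $\gtrsim1$.

Outside $I'$ we have $|\psi(y)-\ell(y)|\lesssim L(1+|y|)$. Conditions 2 and 3 and Cauchy–Schwarz now give
$$\|\varphi_j(P_j)-\ell(B_j)\|\lesssim L\xi^{1/4}.$$
The vector $\ell(B_j)$ has standard deviation $\gtrsim1$, and its standardization is $\bar B_j$. Thus $\|X_j-\bar B_j\|\lesssim L\xi^{1/4}$. Since $L$ grows only logarithmically in $1/\xi$, we get $\|X_j-\bar B_j\|\le\varepsilon$ for large $C_1$. ∎

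If the exceptional columns make up a fraction $\varepsilon'$, then $\|X-\bar B\|^2\le\varepsilon^2+4\varepsilon'$. By Mirsky's inequality, the same quantity bounds the sum of the squared differences between the singular values of $X/\sqrt{mn}$ and $\bar B/\sqrt{mn}$.

The exception for parallel weights is necessary. If every $w_j$ is a coordinate vector, then Gaussian points and points uniform in a cube produce identically distributed data under suitable responses.

## 7 Conclusion and open questions

We have shown that, for smooth latent distributions and quantitatively spanning weights, the dimension hidden by monotone nonlinearities can be found in polynomial time from a matrix of polynomial size. This remains true under independent noise when the mean responses are regular. We close with two questions that our arguments leave open.

Our exponents are far from the trivial requirement $m,n\ge d$, and this gap matters for recordings of realistic size.

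**Question 7.1.** For well-conditioned log-concave distributions, does Theorem 2 hold with $m$ and $n$ nearly linear in $d$?

Regularity excludes threshold-linear mean responses and the step functions that define hyperplane codes. Proposition 5.1 allows flat pieces. However, the regression in Section 3 needs $d+1$ neurons to be informative at the same time, and for rectified neurons this may be exponentially rare.

**Question 7.2.** Suppose the responses have flat pieces, but at every latent point the neurons in their increasing range have weights that span robustly. Can $d$ still be found with time and data polynomial in $d$, without knowing the latent distribution?
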